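\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\hcalX}{\hat{\mathcal{X}}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\hX}{\hat{X}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\env}{\overline{r}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{On Short Proofs for Real--Time and Causal Secure Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self--contained proof of the theorem of Kaspi and Merhav on causal source coding with a secret key. The source is memoryless, the alphabets are finite, the decoder uses its side information only for decompression, and the eavesdropper's side information is degraded. The bounds on the coding rate and on the key rate turn out to be one bound, on the entropy of the cryptogram given the eavesdropper's side information. A chain--rule identity converts this entropy into equivocation, in both the converse and the direct part. We also give short proofs of the two companion results on real--time lossless coding, under conditions that limit the reuse of past key bits.
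\end{abstract}

\section{Introduction}
Alice describes a memoryless source to Bob, with whom she shares a secret key, while Eve listens to the channel. Kaspi and Merhav \cite{KM12} studied this system in two scenarios. In the first, Bob recovers each symbol without loss or delay, and the key rate is governed by the Huffman length of the source. In the second, delay and distortion are allowed, but the reproduction must depend causally on the source, and both Bob and Eve have side information (SI). For degraded SI, Theorem 3 of \cite{KM12} determines all achievable combinations of rate, key rate, distortion and equivocation. We regard it as the main theorem of \cite{KM12}, and our principal aim is to simplify its proof.

Causal source codes were introduced by Neuhoff and Gilbert \cite{NG82}, who proved that time--sharing scalar quantizers is optimal for a memoryless source. Weissman and Merhav \cite{WM05} added SI. On the secrecy side, Shannon's cipher system \cite{Sha49} was extended to lossy reproduction by Yamamoto \cite{Yam97}, and to degraded SI and wiretapped channels by Merhav \cite{Mer08}. Non--causal problems with a key and general SI were solved in \cite{GSOS21,GSBP22}, using two layers of auxiliary random variables. Closest to the present paper is the journal version \cite{KM15} of \cite{KM12}. It extends the causal result to a wider SI model, with a converse that its authors describe as quite involved. That extension is not treated here.

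The converse in \cite{KM12} bounds the coding rate by a chain of inequalities, which is completed by an appeal to the appendix of \cite{WM05}. It then bounds the key rate by three more chains. These estimate Eve's uncertainty about the source when she is given the key, and they invoke Fano's inequality twice more. We estimate instead her uncertainty about the \emph{cryptogram}. One chain, with one use of Fano's inequality, then yields both bounds, and the three key--rate chains are replaced by a single identity. The same identity gives the equivocation of the optimal code, which is not computed in \cite{KM12}. No coding theorem is quoted: we use only basic properties of entropy \cite{CT06} and the inequalities of Fano and Chebyshev.

The ingredients are classical, and our contribution is this way of combining them. The identity is a conditional form of Shannon's formula for key equivocation \cite{Sha49}. Freezing the past to obtain a scalar quantizer is the idea of \cite{NG82,WM05}. The binning argument is Cover's proof \cite{Cov75} of the Slepian--Wolf theorem \cite{SW73}. All the codes are those of \cite{KM12}.

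We also treat the real--time scenario. Its three lower bounds follow from one remark on prefix--free sets. For the secrecy of an unparsed bitstream, a fourth moment replaces the reverse martingale and the Hewitt--Savage law used in \cite{KM15}. Here, as in \cite{KM15}, a Markov condition of \cite{KM12} is relaxed so that the proposed code satisfies it.

Section~\ref{sec:rt} covers the real--time scenario and Section~\ref{sec:causal} proves the main theorem. They can be read independently, and the theorems are numbered as in \cite{KM12}. Throughout, alphabets are finite, logarithms are binary, and $x^t=(x_1,\ldots,x_t)$.

\section{Real--Time Secrecy}\label{sec:rt}
Let $X_1,X_2,\ldots$ be i.i.d.\ with law $P_X$, whose support $\calX$ has at least two letters. The length of a binary string $c$ is $|c|$. The Huffman length $L(X)$ is the minimum of $\sum_x P_X(x)|c_x|$ over prefix codes $\{c_x\}$.

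Alice and Bob share an infinite sequence of independent fair key bits, and Alice has private randomness. These two resources and the source are mutually independent. At stage $t$, having seen $X^t$, Alice uses the next segment $K_t$ of the key and sends a binary string $Z_t$. Write $B_n$ for the concatenation of $Z_1,\ldots,Z_n$. The coding rate and the key rate are, respectively,
\[
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\bE|Z_t|,\qquad
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\bE|K_t|.
\]

Decoding is instantaneous and the key is parsed on the fly. Precisely, Bob reads channel bits and key bits one at a time, according to a deterministic rule, and outputs $X_t$ when he has read exactly $Z^t$ and $K^t$. (He is not told $|K_t|$ for free, since that length could itself carry $X_t$.) This has two consequences.
\begin{itemize}
\item[(a)] Given $K^{t-1}$ and either $Z^t$ or $B_n$, $n\ge t$, the possible values of $K_t$ are prefix--free, and $K_t$ determines $X_t$.
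\item[(b)] Given $Z^{t-1}$ and the whole key, the possible values of $Z_t$ are prefix--free, and $Z_t$ determines $X_t$.
\end{itemize}
Indeed, if one possible value is a prefix of another, Bob reads the same bits in both cases until the first is exhausted. He therefore stops at the same place with the same output.

Now let $C$ be a random string with values in a prefix--free set, and let $g(C)\in\calX$ have law $p$. Then
\begin{equation}\label{eq:prune}
\bE|C|\ \ge\ L(X)\,\min_x\frac{p(x)}{P_X(x)}.
\end{equation}
This is trivial if $p$ vanishes somewhere. Otherwise, keep for each $x$ a shortest possible string $c_x$ with $g(c_x)=x$. These strings form a prefix code, and $\bE|C|\ge\sum_x p(x)|c_x|$ gives \eqref{eq:prune}.

\subsection{Eve Can Parse the Bitstream}
A code is fully secure if $\{Z_t\}$ is independent of $\{X_t\}$. As in \cite{KM12}, we consider codes for which, for every $t$,
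\begin{equation}\label{eq:markov}
X_t\leftrightarrow Z^t\leftrightarrow K^{t-1}
\end{equation}
is a Markov chain.

\begin{theorem}[\cite{KM12}]
Among the codes satisfying \eqref{eq:markov}, there is a fully secure code of key rate at most $R_K$ if and only if $R_K\ge L(X)$.
\end{theorem}

\subsubsection{Converse}
By \eqref{eq:markov} and secrecy, the law of $X_t$ given $(K^{t-1},Z^t)$ is $P_X$. Hence (a) and \eqref{eq:prune} give $\bE|K_t|\ge L(X)$ for every $t$.

\subsubsection{Direct}
Alice XORs the Huffman codeword of $X_t$ with fresh key bits, and pads it with private fair bits to the length of the longest codeword. Bob decrypts bit by bit until a codeword appears, and discards the padding. The key rate is $L(X)$. Given the whole source and $(K^{t-1},Z^{t-1})$, the string $Z_t$ is uniform on a fixed set. This proves full secrecy. Since $X_t$ is independent of $(K^{t-1},Z^{t-1})$, it also shows that $X_t$ is independent of $(K^{t-1},Z^t)$, so \eqref{eq:markov} holds. \hfill$\square$

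\subsection{Eve Cannot Parse the Bitstream}
The secrecy requirement is now that for every $t$ and $x$,
\begin{equation}\label{eq:sec}
P(X_t=x|B_n)\to P_X(x)\quad\text{a.s.\ as }n\to\infty.
\end{equation}
We consider codes for which, for every $t$ and $x$,
\begin{equation}\label{eq:weak}
P(X_t=x|B_n,K^{t-1})-P(X_t=x|B_n)\to0
\end{equation}
in probability. In \cite{KM12} this difference is assumed to be exactly zero, so our converse covers that class. However, the code proposed there violates the exact condition at $t=n\ge2$ when the Huffman codewords have unequal lengths. We claim achievability only under \eqref{eq:weak}, which is a weaker form of the condition adopted in \cite{KM15}.

\begin{theorem}[\cite{KM12,KM15}]
Among the codes satisfying \eqref{eq:weak}, there is one that satisfies \eqref{eq:sec}, with coding rate at most $R$ and key rate at most $R_K$, if and only if $R\ge L(X)$ and $R_K\ge L(X)$.
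\end{theorem}

\subsubsection{Converse}
Given $Z^{t-1}$ and the whole key, $X_t$ has law $P_X$. Thus (b) and \eqref{eq:prune} give $\bE|Z_t|\ge L(X)$. By (a) and \eqref{eq:prune}, for all $n\ge t$,
\[
\bE|K_t|\ge L(X)\,\bE\min_x\frac{P(X_t=x|B_n,K^{t-1})}{P_X(x)}.
\]
The minimum lies in $[0,1]$ and tends to $1$ in probability, by \eqref{eq:sec} and \eqref{eq:weak}. Hence $\bE|K_t|\ge L(X)$.

\subsubsection{Direct}
Use the previous code without padding, so that both rates equal $L(X)$. Given $X^n$, the stream $B_n$ is uniform among the strings whose length is the sum of the $n$ codeword lengths. The law of $(X^n,B_n)$ is therefore invariant under permutations of the source symbols. If $\pi_n$ is the relative frequency of $x$ in $X^n$, it follows that $P(X_t=x|B_n)=\bE[\pi_n|B_n]$ for all $t\le n$. By Jensen's inequality,
\[
\bE\big(P(X_t=x|B_n)-P_X(x)\big)^4
\le\bE\big(\pi_n-P_X(x)\big)^4 .
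\]
The right side is the fourth moment of an average of $n$ independent centered variables bounded by $1$, so it is at most $(n+3n(n-1))/n^4\le3/n^2$. As in Cantelli's proof of the strong law, summability gives \eqref{eq:sec}.

To check \eqref{eq:weak}, let $B'$ be the concatenation of $Z_t,\ldots,Z_n$. Knowing $(B_n,K^{t-1})$ is the same as knowing $(B',Z^{t-1},K^{t-1})$. The pair $(X_t,B')$ is independent of $(Z^{t-1},K^{t-1})$ and has the law of $(X_1,B_{n-t+1})$. So by \eqref{eq:sec}, both terms in \eqref{eq:weak} tend to $P_X(x)$ in probability. \hfill$\square$

\section{Causal Rate Distortion with a Key and Degraded SI}\label{sec:causal}
Alice, Bob and Eve observe $X^n$, $Y^n$ and $W^n$, respectively. The triples $(X_t,Y_t,W_t)$ are independent copies of a Markov chain $X\leftrightarrow Y\leftrightarrow W$. Alice and Bob share a finite--valued key $K$, independent of $(X^n,Y^n,W^n)$. A distortion measure $d:\calX\times\hcalX\to[0,d_{\max}]$ is extended to sequences by averaging.

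Alice sends a bit string $\bZ$, which is a function of $(K,X^n)$. Bob outputs $\hX^n\in\hcalX^n$, which is a function of $(K,Y^n,\bZ)$. The code is causal with error probability at most $\epsilon$ if there are functions $f_t$ such that
\[
\tX_t=f_t(K,X^t),\qquad P(\hX^n\ne\tX^n)\le\epsilon .
\]
Thus Bob's SI helps him to decode $\tX^n$, but does not enter its definition. Let $\calR$ be the set of nonnegative quadruples $(R,R_K,D,h)$ for which, for every $\epsilon>0$ and all large $n$, some such code satisfies
\begin{align}
H(\bZ)&\le n(R+\epsilon),\label{eq:R}\\
H(K)&\le n(R_K+\epsilon),\label{eq:RK}\\
\bE d(X^n,\hX^n)&\le D+\epsilon,\label{eq:D}\\
H(X^n|W^n,\bZ)&\ge n(h-\epsilon).\label{eq:h}
\end{align}

For a scalar quantizer $q:\calX\to\hcalX$, put
\[
\rho(q)=H(q(X)|Y),\qquad\Delta(q)=\bE d(X,q(X)),
\]
and let $D_{\min}=\min_q\Delta(q)$. For $D\ge D_{\min}$, define
\begin{equation}\label{eq:env}
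\env(D)=\min\{\bE\rho(Q):\ \bE\Delta(Q)\le D\},
\end{equation}
where $Q$ ranges over random quantizers. This is the lower convex envelope of $D\mapsto\min\{\rho(q):\Delta(q)\le D\}$, denoted $\overline{r_{x|y}}$ in \cite{KM12}. There are finitely many quantizers, so $\env$ is piecewise linear and continuous on $[D_{\min},\infty)$.

\begin{theorem}[\cite{KM12}]
A nonnegative quadruple $(R,R_K,D,h)$ belongs to $\calR$ if and only if
\begin{equation}\label{eq:region}
\begin{gathered}
h\le H(X|W),\quad D\ge D_{\min},\quad R\ge\env(D),\\
R_K\ge h-H(X|W)+\env(D).
\end{gathered}
\end{equation}
When the last right--hand side is not positive, no key is required.
\end{theorem}

Both parts of the proof use one identity. Since $\bZ$ is a function of $(K,X^n)$ and the key is independent of the source and SI, $H(\bZ,X^n,K|W^n)=nH(X|W)+H(K)$. Expanding the left side by the chain rule gives
\begin{multline}\label{eq:id}
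H(\bZ|W^n)+H(X^n|W^n,\bZ)+H(K|X^n,W^n,\bZ)\\
=nH(X|W)+H(K).
\end{multline}
The direct part bounds $H(\bZ|W^n)$ from above, and the converse bounds it from below.

\subsection{Direct}
Assume \eqref{eq:region}, and write $r=\env(D)$ and $\gamma=\epsilon/3$. Choose quantizers $q_1,q_2,\ldots$ whose limiting frequencies are the law of a minimizer in \eqref{eq:env}, and set $\tX_t=q_t(X_t)$.

Bob lists the sequences whose conditional probability of being $\tX^n$, given $Y^n$, is at least $2^{-n(r+\gamma)}$. There are at most $2^{n(r+\gamma)}$ of them. The variable $-\log P(\tX^n|Y^n)$ is a sum of $n$ independent, uniformly bounded terms, and has mean $nr+o(n)$. By Chebyshev's inequality, the list contains $\tX^n$ with probability $1-o(1)$.

Give each sequence in $\hcalX^n$ an independent uniform label of $m=\lceil n(r+2\gamma)\rceil$ bits. The probability that another member of the list has the label of $\tX^n$ is at most $2^{-n\gamma}$. Hence, for some fixed labeling, Bob recovers $\tX^n$ from its label and $Y^n$ with probability $1-o(1)$.

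Let $K$ consist of $k=\min\{m,\lceil nR_K\rceil\}$ fair bits. Alice sends the label with its first $k$ bits XORed with $K$. For large $n$, \eqref{eq:R}--\eqref{eq:D} hold. In \eqref{eq:id} the first term is at most $m$, and the third is zero because $X^n$ and $\bZ$ determine $K$. Therefore
\begin{align*}
H(X^n|W^n,\bZ)&\ge nH(X|W)-(m-k)\\
&\ge n(h-2\gamma)-1,
\end{align*}
since $\max\{0,r-R_K\}\le H(X|W)-h$ by \eqref{eq:region}. This gives \eqref{eq:h} for large $n$. If $h-H(X|W)+r\le0$, the construction applies with $R_K=0$, and then $k=0$.

\subsection{Converse}
Take a causal code with error probability at most $\epsilon$ that satisfies \eqref{eq:R}--\eqref{eq:h}. Define the random quantizers
\[
Q_t=f_t(K,X^{t-1},\,\cdot\,),\qquad\text{so that }\tX_t=Q_t(X_t).
\]
As $Q_t$ is independent of $X_t$,
\begin{equation}\label{eq:dist}
\frac1n\sum_{t=1}^n\bE\Delta(Q_t)=\bE d(X^n,\tX^n)\le D_\epsilon,
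\end{equation}
where $D_\epsilon=D+\epsilon+\epsilon d_{\max}$. In particular, $D_\epsilon\ge D_{\min}$.

Let $S=(K,Y^n,W^n)$ and $\eta=1/n+\epsilon\log|\hcalX|$. Since $(S,\bZ)$ determines $\hX^n$, Fano's inequality gives $H(\tX^n|S,\bZ)\le n\eta$. Hence
\begin{align}
H(\bZ|W^n)+n\eta&\ge H(\bZ|S)+H(\tX^n|S,\bZ)\notag\\
&\ge H(\tX^n|S)\notag\\
&\ge\sum_{t=1}^nH(\tX_t|S,X^{t-1})\label{eq:c1}\\
&=\sum_{t=1}^n\bE\rho(Q_t)\label{eq:c2}\\
&\ge n\env(D_\epsilon).\label{eq:c3}
\end{align}
Here \eqref{eq:c1} follows from the chain rule, since $(K,X^{t-1})$ determines $\tX^{t-1}$. For \eqref{eq:c2}, fix all the conditioning variables except $(Y_t,W_t)$. They are jointly independent of $(X_t,Y_t,W_t)$, and they fix a value $q$ of $Q_t$. The remaining entropy is $H(q(X)|Y,W)$, which equals $\rho(q)$ because the SI is degraded. Finally, \eqref{eq:c3} is \eqref{eq:env} applied to $Q_t$ with $t$ chosen uniformly, which is admissible by \eqref{eq:dist}.

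Both rates are now controlled by this one estimate:
\begin{align*}
n(R+\epsilon)&\ge H(\bZ|W^n),\\
n(R_K+\epsilon)&\ge H(\bZ|W^n)+n(h-\epsilon)-nH(X|W).
\end{align*}
The first line follows from \eqref{eq:R}. The second follows from \eqref{eq:RK} and \eqref{eq:h} on dropping the third term of \eqref{eq:id}. Also, \eqref{eq:h} gives $h-\epsilon\le H(X|W)$. Divide by $n$, let $n\to\infty$ and then $\epsilon\to0$. By the continuity of $\env$, we obtain \eqref{eq:region}. \hfill$\square$

\end{document}
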